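# An exact Hermitian representation for the orthogonal polynomials of almost Hermitian matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study orthogonal polynomials in the complex plane for the weight $\exp[-N(y^2/\gamma+W(x,y))]$, with a large cut-off where one is needed. Here $W$ is any real polynomial that is even in $y$ and confining on the real axis. Let $N$ be large, $n\le N$ and $e^{-N}\le\gamma\le\gamma_0$, where $\gamma_0$ is small but independent of $N$. We prove that the $n$-th polynomial and its norm coincide exactly with those of a Hermitian one-matrix model on an interval. The potential of that model depends on $n$, is uniformly analytic in a fixed disc, and is computed to first order in $\gamma$. The planar polynomials obey a three-term recursion with analytic coefficients, and their zeros are real, simple and interlacing. We deduce universal cosine asymptotics wherever the limiting density of zeros is positive, for any number of cuts, and Airy asymptotics in the regular one-cut case. These hold both at weak non-Hermiticity and at fixed $\gamma$.

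## 1 Introduction

Orthogonal polynomials are one of the main routes to universality in random matrix models. On the real line they have real zeros, satisfy a three-term recursion, and obey a second order differential equation at finite degree. Their asymptotics are known for large classes of potentials at the origin, in the bulk and at the edge of the spectrum [2, 3, 4].

For complex eigenvalues there are two large-$N$ limits. At strong non-Hermiticity the eigenvalues fill a two-dimensional droplet. At weak non-Hermiticity [5] they stay within a distance of order $1/N$ from the real axis. In the latter limit correlation functions have been obtained rigorously for fixed trace and trace-squared ensembles [6], for Gaussian and Laguerre ensembles [7], and for matrices with smooth independent entries [8].

Much less is known about the polynomials themselves, since the three properties above fail for general planar weights. For the elliptic Gaussian weight they are Hermite polynomials [9]. Hedenmalm and Wennman [10] found their expansion for general analytic potentials whose droplet is bounded by one smooth curve. It holds outside the droplet and near its boundary, and does not reach the zeros. The region of the zeros has been treated for special weights, such as one or two inserted point charges [11, 12], and for a contour regularization of the cubic model [13]. Elbau [14] related the zeros to the droplet under the assumption that they gather on a tree. The problem of interior asymptotics for general weights is raised in [12, Remark 2.7].

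Our starting point is Akemann's paper [1]. It argued that at weak non-Hermiticity the polynomials of a non-Gaussian complex matrix model behave near the origin like those of the Hermitian model, up to a damping factor. The derivation was formal. It assumed factorization of expectation values and a smooth limit of the recursion coefficients.

We show that an identity at finite $N$ lies behind this observation. Let $\gamma$ measure the non-Hermiticity, and let $V$ be the potential restricted to the real axis. For polynomial potentials that are symmetric under complex conjugation and confining on the real axis, for large $N$, and for $e^{-N}\le\gamma\le\gamma_0$, the planar polynomial of degree $n\le N$ is the degree $n$ orthogonal polynomial of a real weight $e^{-NU_n}$ on an interval. If $x_1,\dots,x_n$ are its zeros, then
$$
U_n(z)=V(z)+\gamma\Big(\frac14V'(z)^2-\frac1N\sum_{i=1}^n\frac{V'(z)-V'(x_i)}{z-x_i}\Big)+O\Big(\gamma^2+\frac\gamma N\Big)
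$$
in a fixed complex disc. This uniform analytic control is what makes Hermitian methods applicable. The couplings need not be small, the non-Gaussian part of the potential need not be harmonic, and no assumption is made on the number of cuts or on critical points. Since $\gamma_0$ does not depend on $N$, the result extends into strong non-Hermiticity.

Several tools are borrowed. The integration by parts in Section 3 is the string equation of the normal matrix model (see [14]), and we estimate it by the conjugation method of Combes and Thomas [16]. Obtaining a varying weight from a function of the second kind is an idea from multipoint Padé approximation [17]. The differential equation method of Section 5 follows [4, 18]. Real zeros are known for the biorthogonal polynomials of the two-matrix model [21], but the total positivity used there is not available here.

Section 2 defines the model. Section 3 derives the recursion and the reality of the zeros (Theorem 1). Section 4 constructs the Hermitian model (Theorem 2), and Section 5 gives the universal asymptotics (Theorem 3). We conclude in Section 6.

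## 2 The model

Write $z=x+iy$ and define
$$
Q(z)=\frac{y^2}{\gamma}+W(x,y),\qquad V(x)=W(x,0),\qquad d\mu=\sqrt{\frac N{\pi\gamma}}\;e^{-NQ(z)}\,1_\Omega(z)\,d^2z . \tag{2.1}
$$
We fix $d\ge2$ and $A\ge1$ and assume the following throughout.

* **(A1)** $W$ is a real polynomial, even in $y$, of degree at most $d$, with coefficients of modulus at most $A$. On the real axis $V(x)\ge x^2/A-A$.
* **(A2)** The measurable set $\Omega$ is symmetric under complex conjugation and contains $\Omega_L=\{|x|\le L,\ |y|\le1\}$. On $\Omega$ we have $Q\ge x^2/A-A+y^2/(2\gamma)$.
* **(A3)** $L\ge L_0(d,A)$, $N\ge N_0(d,A,L)$ and $e^{-N}\le\gamma\le\gamma_0(d,A,L)$.

The thresholds $L_0$, $N_0$ and $\gamma_0>0$ are fixed in the course of the proofs. The polynomial $W$ may depend on $N$ and $\gamma$. Because $W-V=O(y^2)$, the inequality in (A2) holds on any given bounded set once $\gamma$ is small. For stable potentials such as $W(x,y)=V(x)$ one may take $\Omega=\mathbb C$.

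The model of [1] has complex matrices $J$ with density proportional to
$$
\exp\Big[-N\,\mathrm{tr}\Big(\frac{JJ^\dagger-\frac\tau2(J^2+J^{\dagger2})}{1-\tau^2}+\frac{v(J)+v(J^\dagger)}2\Big)\Big], \tag{2.2}
$$
where $v$ is a real even polynomial, whose leading coefficient we take positive. This is not integrable for $\deg v\ge4$, so we restrict the spectrum to a bounded $\Omega$, as in [15]. By the Schur decomposition, the eigenvalues of the $n\times n$ model have a law proportional to
$$
\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^n d\mu(z_j), \tag{2.3}
$$
with $\gamma=1-\tau$ and $W=x^2/(1+\tau)+\mathrm{Re}\,v(z)$. Weak non-Hermiticity means $N(1-\tau^2)\to\alpha^2$, that is $N\gamma\to\alpha^2/2$. For general $W$, (2.3) is the eigenvalue law of a normal matrix model.

Let $\langle f,g\rangle=\int f\bar g\,d\mu$. We denote the monic orthogonal polynomials by $p_n$ and set
$$
h_n=\|p_n\|^2,\qquad P_n=h_n^{-1/2}p_n,\qquad r_n=a_n^2=h_n/h_{n-1},\quad a_n>0 .
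$$
By symmetry they have real coefficients. By Heine's formula, $p_n(z)$ is the average of $\prod_j(z-z_j)$ in (2.3). We abbreviate $F[z,s]=(F(z)-F(s))/(z-s)$.

Two kinds of constants will occur. The letter $C$ and the symbol $O(\cdot)$ allow dependence on $d,A,L$. The letter $\kappa$ denotes constants depending on $d,A$ only. We call a quantity **negligible** if it is bounded by
$$
L^{\kappa N}e^{-NL^2/\kappa}.
$$
This property survives square roots and multiplication by $L^{\kappa N}$, hence also multiplication by $C$, $N$ or $1/\gamma$. Only finitely many such estimates are used. We can therefore choose $L_0$ so that each negligible quantity below is at most $e^{-3N}\le\gamma^3$.

**Lemma.** *Let $\deg f\le5N$. The coefficients of $f$ are bounded by $\kappa^N\|f\|$, and*
$$
\|f\|^{-2}\int_{\Omega\setminus\frac12\Omega_L}\big(|f|^2+|f'|^2\big)\,d\mu\quad\text{is negligible.} \tag{2.4}
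$$
*Moreover $\kappa^{-N}\le h_k\le\kappa^N$ for $k\le5N$.*

*Proof.* On the set $|x|\le1$, $|y|\le\sqrt{\gamma/N}$ we have $Q\le\kappa$. Hence $\int_{-1}^1|f(x+iy)|^2dx\le\kappa^N\|f\|^2$ for some $|y|\le1$. Expansion in Legendre polynomials gives the bound on the coefficients, and with it the lower bound on $h_k$.

Put $Q_0=x^2/A+y^2/(2\gamma)$. For small $\gamma$,
$$
\sqrt{N/\pi\gamma}\int_{\mathbb C}(1+|z|^2)^{5N}e^{-NQ_0/2}\,d^2z\le\kappa^N .
$$
With (A2) this gives $h_k\le\|z^k\|^2\le\kappa^N$. Outside $\frac12\Omega_L$ we have $Q_0\ge L^2/(4A)$, so the other half of the exponent gives (2.4). ∎

## 3 The recursion relation of orthogonal polynomials

In the plane, the expansion of $zp_n$ involves all lower polynomials. We show that its coefficients decay fast enough for it to be folded into three terms. Put
$$
K=2L,\qquad R=50K,\qquad m=4N,
$$
and take $\Omega=\Omega_L$ at first.

Let $Z$ be multiplication by $z$ on the closure of the polynomials in $L^2(\mu)$, so that $\|Z\|\le\sqrt{L^2+1}<K$. We write $X_{kn}=\langle XP_n,P_k\rangle$. The matrix of $Z$ is real, with $Z_{n,n-1}=a_n$ and $Z_{kn}=0$ for $k>n+1$. Its upper left $n\times n$ block $Z_{[n]}$ has characteristic polynomial $p_n$.

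Expand $\partial_zW=\sum w_{ab}z^a\bar z^b$ and define
$$
T=\sum w_{ab}Z^{*b}Z^a,\qquad D=\frac1N\frac d{dz}.
$$
Then $\langle Tf,g\rangle=\int(\partial_zW)f\bar g\,d\mu$. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $m$.

Choose a smooth $\chi$ that equals $1$ on $\frac12\Omega_L$ and is supported inside $\Omega_L$. For polynomials $f,g$ we have
$$
\int\partial_z\big(\chi f\bar g\,e^{-NQ}\big)\,d^2z=0,\qquad \partial_zQ=\frac{\bar z-z}{2\gamma}+\partial_zW .
$$
If $\deg f\le m$, the terms containing $1-\chi$ or $\partial_z\chi$ are negligible multiples of $\|f\|\|g\|$. This follows from (2.4) and the Cauchy–Schwarz inequality, whatever the degree of $g$. Thus
$$
(Z^*-Z)\Pi=2\gamma(D-T)\Pi+\mathcal E,\qquad\|\mathcal E\|\text{ negligible}. \tag{3.1}
$$

Next we introduce
$$
E=\mathrm{diag}(e_n),\qquad e_n=\prod_{l=1}^{\min(n,m)}\frac R{a_l},\qquad\|X\|_s=\|E^sXE^{-s}\|\quad(0\le s\le1).
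$$
The $e_n$ are nondecreasing, and $e_m=R^m\sqrt{h_0/h_m}\le L^{\kappa N}$. So $\|\mathcal E\|_s$ is negligible as well.

For upper triangular $X$ we have $\|X\|_s\le\|X\|$. Indeed, for $s>0$ a comparison of entries gives
$$
E^sXE^{-s}=\int_{\mathbb R}E^{it}XE^{-it}\,\frac{s\,dt}{\pi(s^2+t^2)} .
$$
Separating the subdiagonal of $Z$ therefore gives $\|Z\|_s\le R+2K$. Since $D\Pi$ is upper triangular, (3.1) gives $\|2\gamma D\Pi\|_s\le\|2\gamma D\Pi\|\le2K+1$. Since $E$ takes its largest value on the range of $1-\Pi$, we also have $\|Z^*(1-\Pi)\|_s\le K$. Inserting these bounds in (3.1), we obtain
$$
\|Z^*\|_s\le R+5K+2+2\gamma\|T\|_s .
$$
If $\|Z^*\|_s\le3R$, then $\|T\|_s\le C$, and for small $\gamma$ the inequality improves this to $\|Z^*\|_s\le2R$. The norm is continuous in $s$ and at most $K$ at $s=0$. Hence
$$
\|Z\|_1,\ \|Z^*\|_1\le2R,\qquad\|T\|_1\le C. \tag{3.2}
$$

Below the diagonal, $D$ does not contribute to (3.1). For $k<n\le m$ this gives
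$$
Z_{kn}-a_n\delta_{k,n-1}=-2\gamma T_{nk}+\mathcal E_{nk}=O(\gamma\,e_k/e_n). \tag{3.3}
$$
Set $b_n=Z_{nn}$ and $c_{n,j}=Z_{n-j,n}/(a_n\cdots a_{n-j+1})$. For $n\le m$ we arrive at
$$
zp_n=p_{n+1}+b_np_n+\sum_{j=1}^nc_{n,j}\,r_n\cdots r_{n-j+1}\,p_{n-j},\qquad|c_{n,j}-\delta_{j1}|\le C\gamma R^{-j}, \tag{3.4}
$$
with $|b_n|\le K$ and $r_n\le K^2$.

Now replace $\Omega_L$ by a general $\Omega$. By (2.4), the inner product of polynomials $f,g$ of degree at most $5N$ changes by a negligible multiple of $\|f\|\|g\|$. The new $p_k$ is the old one minus its new projection onto lower degrees, and this projection has negligible norm. By the Lemma, the coefficients of $p_k$ and the numbers $h_k$, $Z_{kn}$ and $R^jc_{n,j}$ all change negligibly for indices up to $m+1$. So (3.4), the bounds on $b_n$ and $r_n$, and $\|Z_{[n]}\|\le K$ hold for every $\Omega$ in (A2).

We now show by induction on $n\le m$ that on the disc $|z|\le10K$
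$$
p_{n+1}=\lambda_np_n-r_n\beta_np_{n-1},\qquad\lambda_n(z)=z-b_n+O(\gamma),\qquad\beta_n(z)=1+O(\gamma). \tag{3.5}
$$
The functions $\lambda_n,\beta_n$ will be holomorphic, and real on the real axis. The recursion starts from $p_1=z-b_0$.

Suppose it holds for $1\le k<n$, with $|\lambda_k|\le12K$ and $|\beta_k|\ge\frac12$. Running it backwards gives
$$
r_{n-1}\cdots r_{n-j+1}\,p_{n-j}=u_jp_n+v_jp_{n-1}\qquad(1\le j\le n).
$$
Here $(u_0,v_0)=(1/r_n,0)$ and $(u_1,v_1)=(0,1)$, and both sequences obey
$$
\beta_{n-j}\,v_{j+1}=\lambda_{n-j}\,v_j-r_{n-j+1}\,v_{j-1}. \tag{3.6}
$$
It follows that $|u_j|,|v_j|\le(25K)^{j-1}$ for $j\ge1$. Substitution in (3.4) yields the recursion at level $n$, with
$$
\lambda_n=z-b_n-r_n\sum_{j=2}^nc_{n,j}u_j,\qquad\beta_n=\sum_{j=1}^nc_{n,j}v_j . \tag{3.7}
$$
As $R=50K$, the estimates in (3.5) hold with a constant independent of $n$. For small $\gamma$ this closes the induction. The argument used (3.4) only for $n\ge1$. Hence **any sequence that satisfies (3.4) for $1\le n\le m$ also satisfies (3.5)** in that range.

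Finally we locate the zeros. They are eigenvalues of $Z_{[n]}$, so they lie in $|z|\le K$. Let $|z|\le9K$ and $y>0$. By Cauchy's estimate and reality on the axis,
$$
|\mathrm{Im}\,\lambda_n-y|\le C\gamma y,\qquad|\mathrm{Im}\,\beta_n|\le C\gamma y .
$$
The ratios $\theta_n=p_n/p_{n-1}$ satisfy $\theta_1=z-b_0$ and $\theta_{n+1}=\lambda_n-r_n\beta_n/\theta_n$. If $\mathrm{Im}\,\theta_n\ge y/2$, then
$$
\mathrm{Im}\Big(-\frac{\beta_n}{\theta_n}\Big)\ge y\Big(\frac1{4|\theta_n|^2}-\frac{C\gamma}{|\theta_n|}\Big)\ge-C^2\gamma^2y .
$$
Therefore $\mathrm{Im}\,\theta_{n+1}\ge(1-C\gamma-K^2C^2\gamma^2)y\ge y/2$, and by induction no $p_n$ has a non-real zero.

A real rational function with positive imaginary part in the upper half-disc has simple, alternating zeros and poles on the diameter. Consecutive polynomials have no common zero, because $\beta_n\neq0$. We have proved the following.

**Theorem 1.** *Assume (A1)–(A3) and $1\le n\le4N$. The planar orthogonal polynomials satisfy the exact three-term recursion (3.5), with coefficients holomorphic in $|z|\le20L$. All zeros of $p_n$ are real and simple, and they strictly interlace with those of $p_{n-1}$.*

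## 4 The equivalent Hermitian model

We first remove the complex conjugation from the orthogonality relation and then move the integration to the real axis. Let $1\le n\le N$. Until the last step we take $\Omega=\Omega_L$.

For $|z|>K$ define
$$
q_k(z)=\int\frac{p_k(\zeta)}{z-\zeta}\,d\mu(\zeta).
$$
Since $\int p_k\,d\mu=h_0\delta_{k0}$, these functions satisfy (3.4) for $k\ge1$, and hence (3.5). At the bottom, $q_1=(z-b_0)q_0-h_0$. The Wronskian is therefore
$$
p_{k+1}q_k-p_kq_{k+1}=h_kB_k,\qquad B_k=\beta_1\cdots\beta_k .
$$
We divide by $p_kp_{k+1}$ and sum over $n\le k<m$. On the annulus $4K\le|z|\le10K$ this gives
$$
F:=\frac{p_{n+1}q_n}{h_nB_n}=\sum_{k=n}^{m-1}\frac{B_k}{B_n}\cdot\frac{h_k\,p_np_{n+1}}{h_n\,p_kp_{k+1}}+\frac{p_np_{n+1}q_m}{h_nB_np_m}. \tag{4.1}
$$
For the last term we use the Lemma together with
$$
|q_m|\le\sqrt{h_0h_m},\qquad|B_n|\ge2^{-N},\qquad|p_np_{n+1}|\le(11K)^{2N+1},\qquad|p_m|\ge(3K)^{4N}.
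$$
It is at most $(\kappa/K)^N$, which is at most $e^{-N}\le\gamma$ if $L_0$ is large.

By interlacing, $|p_k/p_{k+1}|\le1/(3K)$ for all $|z|\ge4K$. So the second factor of the $k$-th summand is at most $9^{n-k}$. Let $F_0$ be the sum of these second factors. It is holomorphic for $|z|\ge4K$, including infinity, with $F_0(\infty)=1$ and $|F_0-1|\le\frac18$. Since $|B_k/B_n-1|\le(1+C\gamma)^{k-n}-1$, we obtain $F/F_0=1+O(\gamma)$ on the annulus.

Split the Laurent series as $\log(F/F_0)=\varphi_++\varphi_-$, where $\varphi_+$ contains the non-negative powers. Then $\varphi_+$ is real on the real axis, and $\varphi_+=O(\gamma)$ for $|z|\le9K$. The function $\Lambda=B_ne^{\varphi_+}$ is holomorphic and has no zeros in this disc. Moreover
$$
\frac{q_n}\Lambda=\frac{h_nF_0\,e^{\varphi_-}}{p_{n+1}} .
$$
The right side is holomorphic for all $|z|>4K$ and behaves like $h_nz^{-n-1}$ at infinity. Multiply by $z^j$ and integrate over $|z|=5K$. Cauchy's formula on the left and the residue at infinity on the right give
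$$
\int\zeta^j\,p_n(\zeta)\,\frac{d\mu(\zeta)}{\Lambda(\zeta)}=h_n\delta_{jn},\qquad0\le j\le n. \tag{4.2}
$$

Only holomorphic functions $f$ are integrated against $\mu$ in (4.2). For fixed $y$ we can therefore substitute $\zeta=x+iy$ in the $x$-integral and move the contour to $[-L,L]$. On the two vertical segments that arise, the real part of the potential is at least
$$
\frac{y^2}\gamma+V(\pm L)-C|y|\ \ge\ \frac{L^2}A-A-1+\frac{y^2}{2\gamma}.
$$
Up to a negligible multiple of $\sup_{\Omega_L}|f|$, we thus have
$$
\int f\,d\mu=\int_{-L}^Lf\sigma\,dx,\qquad\sigma(z)=\sqrt{\frac N{\pi\gamma}}\int_{-1}^1e^{-N\Phi(y)/\gamma}\,dy, \tag{4.3}
$$
where $\Phi(y)=y^2+\gamma W(z-iy,y)$.

Let $|z|\le10K$. Since $W$ is even in $y$, we have $W(z-iy,y)=V(z)-iyV'(z)+O(y^2)$. So $\Phi$ has exactly one critical point $y_*$ in $|y|\le2$. It is holomorphic in $z$, and
$$
y_*=\frac{i\gamma}2V'(z)+O(\gamma^2),\qquad\frac{\Phi(y_*)}\gamma=V(z)+\frac\gamma4V'(z)^2+O(\gamma^2).
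$$
Move the contour to $y_*+[-1,1]$, where $\Phi(y_*+s)-\Phi(y_*)=s^2(1+O(\gamma))$. Relative to its value at $y_*$, the integrand differs from $e^{-Ns^2/\gamma}$ by at most $CNs^2e^{-Ns^2/(2\gamma)}$. On the end segments it is at most $e^{-N/(2\gamma)}$. Hence
$$
\sigma=e^{-N\Phi(y_*)/\gamma}\,(1+O(\gamma)).
$$
For real $z$, the symmetry $y\mapsto-\bar y$ shows that $\sigma$ and $\Phi(y_*)$ are real. We can thus write $\sigma/\Lambda=e^{-N\widetilde U}$, where $\widetilde U$ is holomorphic in $|z|\le9K$, real on the real axis, and
$$
\widetilde U=V+\frac\gamma4V'^2+\frac1N\sum_{k=1}^n\log\beta_k+O\Big(\gamma^2+\frac\gamma N\Big). \tag{4.4}
$$
In particular $|\widetilde U-V|\le C\gamma\le1$.

Next we compute $\beta_k$ to first order, for $k\le N$. By (3.3), the antisymmetric matrix $\Pi(Z^*-Z)\Pi$ has entries $O(\gamma\,50^{-|i-j|})$, so its norm is $O(\gamma)$. Then (3.1) gives $\|D\Pi\|_1\le\|D\Pi\|\le C$. A second use of (3.1) gives
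$$
\|(Z^*-Z)\Pi\|_1\le C\gamma . \tag{4.5}
$$
Since $2\sum w_{ab}z^{a+b}=V'(z)$, the operator $2T-V'(Z)$ is a finite combination of products $Z^{*i}(Z^*-Z)Z^l$ with $l<d$. On polynomials of degree at most $N$ we may insert $\Pi$ to the left of $Z^l$. So (3.2), (3.3) and (4.5) yield
$$
c_{k,j}=\delta_{j1}-\gamma\,\frac{V'(Z)_{k,k-j}}{a_k\cdots a_{k-j+1}}+O(\gamma^2R^{-j}). \tag{4.6}
$$

The quotient in (4.6) is the coefficient of $p_k$ in $V'p_{k-j}$. It vanishes for $j\ge d$. Otherwise it is a polynomial of bounded degree in boundedly many of the $b_l,r_l,c_{l,i}$. Setting $c_{l,i}=\delta_{i1}$ changes it by $O(\gamma)$, and replaces $Z$ by the symmetric Jacobi matrix $X$ with entries $b_l,a_l$.

Likewise, for $j<d$, the solution $v_j$ of (3.6) at level $k$ is within $O(\gamma)$ of the solution $v_j^0$ obtained with $\lambda_l=z-b_l$ and $\beta_l=1$. Define a vector $\phi$ by
$$
\phi_{k-j}=\frac{v_j^0}{a_k\cdots a_{k-j+1}}\quad(1\le j\le k),\qquad\phi_l=0\quad(l\ge k).
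$$
Then (3.7) becomes $\beta_k=1-\gamma(V'(X)\phi)_k+O(\gamma^2)$.

By (3.6), the vector $(X-z)\phi$ has $k$-th component $1$, and all its other components vanish except possibly the zeroth. We also have $V'(X)-V'(z)=V'[z,X](X-z)$, and $V'[z,X]_{k0}=0$ for $k\ge d$. Hence
$$
\beta_k(z)=1-\gamma\,V'[z,X]_{kk}+O(\gamma^2)\qquad(d\le k\le N).
$$
Let $x_1,\dots,x_n$ be the zeros of $p_n$. By (3.3), $\|Z_{[n]}-X_{[n]}\|=O(\gamma)$. For $l\le d$ it follows that
$$
\sum_{k=1}^n(X^l)_{kk}=\mathrm{tr}\,X_{[n]}^l+O(1)=\sum_ix_i^l+O(1+N\gamma).
$$
The first $d$ values of $k$ contribute $O(\gamma/N)$ to (4.4). We conclude that
$$
\widetilde U=V+\gamma Y_n+O\Big(\gamma^2+\frac\gamma N\Big),\qquad Y_n(z):=\frac14V'(z)^2-\frac1N\sum_{i=1}^nV'[z,x_i]. \tag{4.7}
$$

It remains to remove the negligible errors. By (4.2) and (4.3), the real numbers
$$
\varepsilon_j=\int_{-L}^Lx^jp_n\,e^{-N\widetilde U}dx-h_n\delta_{jn},\qquad0\le j\le n,
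$$
are negligible. We now keep $\widetilde U$ and let $p_n,h_n$ belong to a general $\Omega$. By the comparison in Section 3, the $\varepsilon_j$ remain negligible and (4.7) remains true.

By positivity of the Gram matrix, there is a unique real polynomial $g=\sum_{j\le n}g_jz^j$ with
$$
\int_{-L}^Lx^jp_n^2\,g\,e^{-N\widetilde U}dx=-\varepsilon_j\qquad(0\le j\le n).
$$
On $[-1,1]$ the weight is at least $\kappa^{-N}$. Expand $p_ng$ in Legendre polynomials, and use $|p_n|\ge1$ on $|z|=2K$. This gives
$$
L^{-\kappa N}\max_j|g_j|^2\le\int_{-L}^Lp_n^2g^2e^{-N\widetilde U}dx=-\sum_jg_j\varepsilon_j .
$$
So $p_ng$ is negligible on $|z|\le9K$. The potential $U_n=\widetilde U-N^{-1}\log(1+p_ng)$ then cancels every $\varepsilon_j$ exactly. This proves our main result.

**Theorem 2.** *Assume (A1)–(A3) and $1\le n\le N$. There is a function $U_n$, holomorphic in $|z|\le10L$ and real on the real axis, such that the planar orthogonal polynomial $p_n$ and its planar squared norm $h_n$ satisfy*
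$$
\int_{-L}^Lx^j\,p_n(x)\,e^{-NU_n(x)}\,dx=h_n\delta_{jn},\qquad0\le j\le n. \tag{4.8}
$$
*With $Y_n$ as in (4.7) and $C=C(d,A,L)$,*
$$
\sup_{|z|\le10L}\big|U_n-V-\gamma Y_n\big|\le C\Big(\gamma^2+\frac\gamma N\Big). \tag{4.9}
$$

By Heine's formula, (4.8) gives for the model (2.2)
$$
\big\langle\det(z-J)\big\rangle=\big\langle\det(z-H)\big\rangle\qquad\text{for all }z\in\mathbb C .
$$
Here $H$ is an $n\times n$ Hermitian matrix with spectrum in $[-L,L]$ and density proportional to $e^{-N\,\mathrm{tr}\,U_n(H)}$.

As a check, take the Gaussian model without cut-off. The Hermite polynomials of [9] correspond to $U_n=z^2/(2\tau)+\frac nN\log\tau+O(\gamma/N)$. This agrees with (4.9) for $V=z^2/(1+\tau)$.

## 5 Universality of the asymptotic polynomials

We fix $L$ and let $N\to\infty$, with $n\le N$ and $n/N\to t\in(0,1]$. We consider two cases:

* **(i)** $\gamma$ and $W$ are fixed;
* **(ii)** $\gamma\to0$ and the coefficients of $W$ converge.

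Two standard facts are needed. Suppose that continuous potentials converge uniformly on a compact interval or rectangle. Then $1/N$ times the one-point density of the corresponding gas (2.3) converges weakly to the equilibrium measure of the limit $Q_\infty$ [19, 15]. This is the minimizer of $\iint\log|z-\zeta|^{-1}d\nu\,d\nu+\int Q_\infty\,d\nu$ among positive measures of mass $t$. Also, on an interval, the $L^2$ mass of weighted polynomials of degree $n$ concentrates on the set where $Q_\infty(x)-2\int\log|x-s|\,d\nu(s)$ is minimal [20, Section III.6]. Both facts come with exponential bounds, so a uniform $o(1)$ change of the potential does not affect them.

We begin with an exact differential equation. Let $w=e^{-NU_n}$, and let $S_0,\dots,S_n$ be the orthonormal polynomials for $w$ on $[-L,L]$. By Theorem 2, $S_n=P_n$. Put $a=\int xS_nS_{n-1}w\,dx\in(0,L]$ and
$$
I_z(f)=\int_{-L}^LU_n'[z,s]\,f(s)w(s)\,ds+\frac1N\Big[\frac{f(s)w(s)}{s-z}\Big]_{s=-L}^{L}.
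$$
Reproduce $S_n'$ and $S_{n-1}'$ with the Christoffel–Darboux kernel and integrate by parts, as in [18]. For $\Psi=\sqrt w\,(S_n,S_{n-1})^T$ this gives
$$
\Psi'=NM_N\Psi,\qquad M_N=\begin{pmatrix}-\frac12U_n'-aI_z(S_nS_{n-1})&aI_z(S_n^2)\\-aI_z(S_{n-1}^2)&\frac12U_n'+aI_z(S_nS_{n-1})\end{pmatrix}. \tag{5.1}
$$
Eliminating $\Psi_2$ yields a second order equation for the planar polynomial at finite $n$.

The boundary terms are negligible, locally uniformly in $|z|<L$, by the Legendre argument of the Lemma. So $M_N$ is holomorphic and locally uniformly bounded there. We write $\mathcal A_n(z)=I_z(S_n^2)$.

Pass to a subsequence along which
$$
U_n\to U,\qquad M_N\to M,\qquad\frac1N\sum_i\delta_{x_i}\to\nu,\qquad P_n^2w\,dx\to\omega .
$$
For $f=p_n/(z-x_i)$ we have $x_i\|f\|^2=\langle zf,f\rangle$. By (2.4), $\nu$ is therefore supported in $[-L/2,L/2]$. Let $G(z)=\int d\nu(s)/(z-s)$.

Off the real axis, the ratio $\vartheta=S_{n-1}/S_n$ and its derivative are locally uniformly bounded. Dividing (5.1) by $N\Psi_1$ gives
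$$
M_N\binom1\vartheta=\frac{\Psi_1'}{N\Psi_1}\binom1\vartheta+\binom0{\vartheta'/N},\qquad\frac{\Psi_1'}{N\Psi_1}\to G-\frac{U'}2 .
$$
Since $M$ is traceless, it follows that
$$
\Big(G-\frac{U'}2\Big)^2=Y:=-\det M,\qquad d\nu=\rho\,dx,\qquad\rho=\frac1\pi\sqrt{\max(-Y,0)} . \tag{5.2}
$$
As $Y$ is holomorphic, the support consists of finitely many intervals. Comparing non-negative Laurent powers on $L/2<|z|<L$ gives
$$
Y(z)=\frac14U'(z)^2-\int U'[z,s]\,d\nu(s). \tag{5.3}
$$

To identify $\nu$, note that for $\Omega=\Omega_L$ we have $(Z^l)_{kk}=(Z_{[n]}^l)_{kk}$ whenever $k<n-l$. Hence, as in [22], for each fixed $l$
$$
\sum_ix_i^l=\sum_{k<n}\int z^l|P_k|^2d\mu+O(1),
$$
and a change of $\Omega$ alters the left side by $o(1)$. The same identity holds for the $S_k$ and $w$. Thus $\nu$ is the equilibrium measure of $U$, and it is the weak limit of $\rho_N=N^{-1}w\sum_{k<n}S_k^2$.

In case (i), $\nu$ has the same moments $\int z^l$ as the planar equilibrium measure on $\Omega_L$, and this determines it. In case (ii), $U=\lim V$ by (4.9), which again determines $\nu$. By (5.2), $U'=2\,\mathrm{Re}\,G(x+i0)$ wherever $\rho>0$. So $\rho$, $U'$ and $Y$ do not depend on the subsequence.

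Now let $u=\pi\rho(x_0)>0$, and write $M_{ij}$ for the entries of $M_N$. The Christoffel–Darboux formula and (5.1) give
$$
\rho_N=a\big(M_{12}\Psi_2^2+2M_{11}\Psi_1\Psi_2-M_{21}\Psi_1^2\big). \tag{5.4}
$$
The quadratic form in brackets has determinant $\det M_N\to\pi^2\rho^2$. It is therefore uniformly positive definite near $x_0$. In particular $a$ and $\mathcal A_n=M_{12}/a$ are bounded away from zero there.

When we differentiate (5.4), the terms coming from $\Psi'$ cancel. Hence $\rho_N'/\rho_N$ is uniformly bounded near $x_0$. The weak convergence $\rho_N\to\rho$ is then uniform near $x_0$, and $\Psi(x_0)$ is bounded.

For bounded complex $\xi$, (5.1) gives $\Psi(x_0+\xi/N)=e^{\xi M_N(x_0)}\Psi(x_0)+o(1)$. The first component is a cosine of frequency $u+o(1)$. By (5.4), its squared amplitude is
$$
\Psi_1^2+\frac{(M_{11}\Psi_1+M_{12}\Psi_2)^2}{\det M_N}=\frac{\mathcal A_n\,\rho_N}{\det M_N}=\frac{\mathcal A_n(x_0)}{\pi u}+o(1). \tag{5.5}
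$$

We call the limit *regular one-cut* if two conditions hold. First, $\rho=\frac1{2\pi}\eta(x)\sqrt{(c_+-x)(x-c_-)}$ on a single interval, with $\eta$ continuous and positive on $[c_-,c_+]$. Second, $U(x)-2\int\log|x-s|\,d\nu(s)$ is minimal only on that interval. As is well known, both hold when $U''>0$ on $[-L,L]$.

In this case $\omega$ is supported in $[c_-,c_+]$. Let $G_\omega$ be its Cauchy transform. For non-real $z$, integration by parts shows that $\int(P_n^2w)'(s)\,ds/(z-s)$ stays bounded, and orthogonality gives
$$
\int\frac{P_nP_n'w}{z-s}\,ds=\frac{P_n'(z)}{P_n(z)}\int\frac{P_n^2w}{z-s}\,ds .
$$
Dividing by $N$ and taking the limit, we obtain $(U'-2G)G_\omega=\lim\mathcal A_n$. By (5.2), $U'-2G=\eta\sqrt{(z-c_-)(z-c_+)}$, with $\eta$ holomorphic near the interval. So $G_\omega\sqrt{(z-c_-)(z-c_+)}$ is entire. It tends to $1$ at infinity and is therefore constant. Thus $\mathcal A_n\to\eta$, which evaluates (5.5).

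Near $c_+$, the function $\psi=\Psi_1/\sqrt{\mathcal A_n}$ satisfies
$$
\psi''=N^2\big(-\det M_N+O(1/N)\big)\psi .
$$
Let $c_N\to c_+$ be the simple real zero of $\det M_N$. In the variable $\xi=(N^2Y'(c_+))^{1/3}(z-c_N)$ the equation reads $\psi_{\xi\xi}=(\xi+o(1))\psi$.

Suppose that $\psi\psi'\ge0$ at a fixed $\xi\ge1$ along a subsequence. Then $|\psi|$ increases from there up to $c_++\delta$, for a fixed $\delta>0$. But up to additive constants, $N^{-1}\log|\psi|$ converges in $L^1(c_+,c_++\delta)$ to a function with derivative $G-U'/2<0$, a contradiction. So every normalized limit of $\psi$ is bounded as $\xi\to+\infty$, and is a multiple of $\mathrm{Ai}$.

Finally, in case (ii), (5.3) gives $Y_n\to Y$, and $Y(x_0)=-u^2$. If $N\gamma\to\alpha^2/2$, then (4.9) shows that $N(U_n-V)\to-\alpha^2u^2/2$ at $x_0+\xi/N$. We collect the results.

**Theorem 3.** *Assume (A1)–(A3) with $L$ fixed, $n\le N$, $n/N\to t\in(0,1]$, and case (i) or (ii). Then $U_n'\to U'$. The measure $N^{-1}\sum_i\delta_{x_i}$ converges to the equilibrium measure $\rho\,dx$ of mass $t$ for $U$, which is supported on finitely many intervals. In case (i) it has the moments $\int z^l$ of the planar equilibrium measure. In case (ii), $U=\lim V$. The following hold locally uniformly in $\xi\in\mathbb C$.*

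*(a) If $u=\pi\rho(x_0)>0$, there are real phases $\delta_n$ such that at $z=x_0+\xi/N$*
$$
P_n(z)\,e^{-NU_n(z)/2}=f_n\cos(u\xi+\delta_n)+o(1),\qquad f_n=\sqrt{\frac{\mathcal A_n(x_0)}{\pi u}} .
$$
*The amplitudes $f_n$ stay between positive constants.*

*(b) If in addition $N\gamma\to\alpha^2/2$, then*
$$
P_n(z)\,e^{-NV(z)/2}=f_n\,e^{-\alpha^2u^2/4}\cos(u\xi+\delta_n)+o(1).
$$

*(c) In the regular one-cut case, $f_n^2\to2/\big(\pi\sqrt{(c_+-x_0)(x_0-c_-)}\big)$. There are also $c_N\to c_+$ and constants $C_N\ne0$ such that at $z=c_N+(N^2Y'(c_+))^{-1/3}\xi$*
$$
P_n(z)\,e^{-NU_n(z)/2}=C_N\big(\mathrm{Ai}(\xi)+o(1)\big).
$$

To compare with [1], take the even model (2.2) with $\Omega=\Omega_L$, in the regular one-cut case, at $x_0=0$. Parity selects $\pm\cos u\xi$ or $\pm\sin u\xi$. In the normalization of [1] the amplitude becomes
$$
\big[2\sqrt2\,N\alpha^{-1}\pi^{-3/2}c_+^{-1}\big]^{1/2}\,e^{-\alpha^2u^2/4}.
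$$
This confirms eq. (4.5) of [1] up to a factor $\sqrt2$. That factor is compensated in the kernel computed there, where each parity is summed over all degrees rather than half of them.

## 6 Conclusions

Under (A1)–(A3), each planar orthogonal polynomial of degree at most $N$ is exactly an orthogonal polynomial on the real line, for a uniformly analytic potential within $O(\gamma)$ of $V$. Real interlacing zeros, a three-term recursion and a second order differential equation all survive at finite $N$, up to a non-Hermiticity that does not shrink with $N$.

At weak non-Hermiticity the real weight is multiplied by $\exp[\frac12\alpha^2\pi^2\rho(x)^2+o(1)]$ on the support. This explains the damping factor found in [1], and extends it to every bulk point and to any number of cuts, with no assumption on the recursion coefficients.

Some questions remain. We have not determined the largest admissible $\gamma_0$. A restriction is necessary, since for the Gaussian model at $\tau=0$ all zeros coincide. We have not computed the phases $\delta_n$ in general, and we have not treated eigenvalue correlation functions, Dirac masses or the chiral models. At multicritical points Theorems 1 and 2 still apply, and they reduce the asymptotics of the polynomials to a double scaling limit in a Hermitian model.

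## References

1. G. Akemann, Phys. Lett. B 547 (2002) 100, hep-th/0206086.
2. G. Akemann, P. H. Damgaard, U. Magnea and S. Nishigaki, Nucl. Phys. B 487 (1997) 721.
3. P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Comm. Pure Appl. Math. 52 (1999) 1335.
4. E. Kanzieper and V. Freilikher, *Spectra of large random matrices: a method of study*, cond-mat/9809365.
5. Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. 79 (1997) 557.
6. G. Akemann, M. Cikovic and M. Venker, Comm. Math. Phys. 362 (2018) 1111.
7. Y. Ameur and S.-S. Byun, *Almost-Hermitian random matrices and bandlimited point processes*, arXiv:2101.03832.
8. M. Osman, *Universality for weakly non-Hermitian matrices: bulk limit*, arXiv:2310.15001.
9. P. Di Francesco, M. Gaudin, C. Itzykson and F. Lesage, Int. J. Mod. Phys. A 9 (1994) 4257.
10. H. Hedenmalm and A. Wennman, Acta Math. 227 (2021) 309.
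11. F. Balogh, M. Bertola, S.-Y. Lee and K. T.-R. McLaughlin, Comm. Pure Appl. Math. 68 (2015) 112.
12. M. Kieburg, A. B. J. Kuijlaars and S. Lahiry, *Orthogonal polynomials in the normal matrix model with two insertions*, arXiv:2408.12952.
13. P. M. Bleher and A. B. J. Kuijlaars, Adv. Math. 230 (2012) 1272; P. M. Bleher and G. L. F. Silva, arXiv:1601.05124.
14. P. Elbau, *Random normal matrices and polynomial curves*, arXiv:0707.0425.
15. P. Elbau and G. Felder, Comm. Math. Phys. 259 (2005) 433.
16. J. M. Combes and L. Thomas, Comm. Math. Phys. 34 (1973) 251.
17. A. A. Gonchar and G. López Lagomasino, Mat. Sb. 105 (1978) 512.
18. Y. Chen and M. E. H. Ismail, J. Phys. A 30 (1997) 7817.
19. K. Johansson, Duke Math. J. 91 (1998) 151.
20. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
21. N. M. Ercolani and K. T.-R. McLaughlin, Physica D 152–153 (2001) 232.
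22. B. Simon, Duke Math. J. 146 (2009) 305.
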